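# How Many Trust Region Steps Does a Schrödinger Bridge Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust region methods approach a Schrödinger bridge through intermediate bridges, each within Kullback-Leibler divergence $\varepsilon$ of its predecessor. We determine how short such a sequence can be. For every log-concave prior, the minimal number of steps lies between $\frac67\sqrt{J/\varepsilon}$ and $28\sqrt{J/\varepsilon}+\log^*(D/\varepsilon)+18$. Here $D$ is the control cost of the bridge, and $J$ is the Jensen gap of this cost between the uncontrolled terminal law and the target. The bounds hold in every dimension and at every noise level, for all positive target densities of finite cost. For a Gaussian prior and product targets, the optimum grows like $d^{1/4}$, whereas trust region iterative proportional fitting needs at least order $d^{1/2}$ steps. The proof also shows that the square root of the Jensen gap of $W_2^2(\mu,\cdot)$ is within a factor $7/3$ of a metric, for every log-concave density $\mu$.

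## 1 Introduction

Consider the task of steering a diffusion from a prior $\mu$ to a target density $\nu=e^{-\mathcal E}/\mathcal Z$ on $\mathbb R^d$ at minimal control cost. The solution $\mathbb P^*$ is the Schrödinger bridge. It is usually far from the uncontrolled process $\mathbb P^{\rm ref}$, and Koshizuka et al. [1] therefore approach it gradually. Their trust region version of iterative proportional fitting (TR-IPF) generates path measures subject to

$$\mathrm{KL}(\mathbb P_{i+1}|\mathbb P_i)\le\varepsilon. \tag{1}$$

Every step requires new simulation and training, and [1] names the additional iterations as a limitation. Its analysis bounds their number from above, at leading order in $\varepsilon$. It does not tell us whether they are forced by the constraint or by the direction in which IPF moves. We therefore ask: *what is the smallest number of steps in which any scheme obeying (1) can reach the bridge?*

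Our contributions are as follows.

1. We determine this number for each instance with a log-concave prior, up to a universal factor and an additive iterated logarithm (Proposition 1). The upper bound is attained by bridging to mixtures of the current terminal law and the target.
2. We prove a dimension-free substitute for the triangle inequality of $\sqrt{\mathrm{KL}}$ along chains of bridges (Proposition 2). It yields both bounds and has a counterpart in unregularized optimal transport (Corollary 3).
3. We show that the optimum scales like $d^{1/4}$ for product targets and inversely with the diffusion scale. No step size rule for IPF attains the first rate (Propositions 4 and 5).

### 1.1 Related work

Path space trust regions for a fixed target were introduced in [2], where the iterates are shown to be approximately equispaced in Fisher-Rao distance. The extension to Schrödinger bridges in [1] builds on the mirror descent view of IPF [3]. Both papers study a prescribed update direction.

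Short annealing paths between densities are a classical topic [4, 5, 6]. Chehab et al. [7] show that a reparametrized mixture path has bounded Fisher-Rao length and is optimal for distant endpoints. Syed et al. [8] shorten Gaussian paths by inflating the variance, an idea we borrow in Section 4.1. In our setting, such results correspond to a point mass prior. Sharon and Kuhnle [9] study the mixture geodesics followed by forward KL trust region steps. They find that these can exceed the Fisher-Rao distance by a factor that diverges with the dimension. We show that for bridges from log-concave priors the loss in the step count is bounded, even at fixed $\varepsilon$.

The Brascamp-Lieb and Prékopa inequalities are established tools for the stability of optimal transport [10, 11, 12] and for Sinkhorn rates [13]. Our convexity statement for the IPF map is the entropic form of the log-concavity of cell masses used in [12], which is long known in demand theory [14]. These stability estimates compare two given problems. We need to control arbitrarily long chains with unrestricted intermediate targets.

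For a point mass prior, our Jensen gap is the Jensen-Shannon divergence, whose square root is a metric [15]. Kähler geometry has analogous objects, namely the Dirichlet metric [16] and energies that satisfy a quasi-triangle inequality with a dimension-dependent constant [17]. Our envelopes resemble those of pluripotential theory, and we construct them by a truncated monotone iteration in the manner of Fortet [18].

## 2 Schrödinger bridges

Let $\mathbb P^{\rm ref}$ be the law of $\mathrm dX_t=\sigma(t)\,\mathrm dW_t$ on $[0,T]$, with $X_0\sim\mu$ and scalar $\sigma$. Put $a=\int_0^T\sigma^2\,\mathrm dt\in(0,\infty)$. We write $k(x,\cdot)$ for the density of $\mathcal N(x,aI)$ and $\nu_0$ for the terminal law of $\mathbb P^{\rm ref}$. Except in Section 4.2, **the prior $\mu$ has a log-concave density or is a point mass.**

For a measurable $g:\mathbb R^d\to\mathbb R$, define

$$U_g(x)=\log\int k(x,y)e^{g(y)}\,\mathrm dy,\qquad \frac{\mathrm d\mathbb P^g}{\mathrm d\mathbb P^{\rm ref}}=e^{g(X_T)-U_g(X_0)},\qquad \mathcal M=\{\mathbb P^g:U_g\in L^1(\mu)\}.$$

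The cost of a positive density $\rho$ is

$$C(\rho)=\inf\{\mathrm{KL}(\mathbb P|\mathbb P^{\rm ref}): X_0\sim\mu,\ X_T\sim\rho\text{ under }\mathbb P\}.$$

If it is finite, the minimizer is the Schrödinger bridge $\Pi^\rho$. These bridges are exactly the elements of $\mathcal M$ with finite cost (Lemma 6). We assume $D:=C(\nu)<\infty$ and set $\mathbb P^*=\Pi^\nu$.

### 2.1 Trust region chains

Let $w_i$ be the ratio of $\nu$ to the terminal density of $\mathbb P_i$. TR-IPF performs the update

$$\frac{\mathrm d\mathbb P_{i+1}}{\mathrm d\mathbb P_i}=\frac{w_i(X_T)^{\gamma_i}}{\mathbb E_{\mathbb P_i}[w_i(X_T)^{\gamma_i}\mid X_0]}, \tag{2}$$

with $\gamma_i\in(0,1]$ as large as (1) allows [1]. Started at $\mathbb P^{\rm ref}$, it stays in $\mathcal M$ (Appendix A.1). We keep the class $\mathcal M$ and the constraint (1), and allow arbitrary updates.

**Definition.** $N_\varepsilon$ is the least $N$ for which there are $\mathbb P^{\rm ref}=\mathbb P_0,\mathbb P_1,\dots,\mathbb P_N=\mathbb P^*$ in $\mathcal M$ satisfying (1).

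### 2.2 The Jensen gap

For positive densities $\rho_0,\rho_1$ of finite cost and $\rho_s=(1-s)\rho_0+s\rho_1$, put

$$J_s(\rho_0,\rho_1)=(1-s)C(\rho_0)+sC(\rho_1)-C(\rho_s).$$

By Lemma 6, every $\mathbb P\in\mathcal M$ and $s\in(0,1)$ satisfy

$$(1-s)\,\mathrm{KL}(\Pi^{\rho_0}|\mathbb P)+s\,\mathrm{KL}(\Pi^{\rho_1}|\mathbb P)=J_s(\rho_0,\rho_1)+\mathrm{KL}(\Pi^{\rho_s}|\mathbb P). \tag{3}$$

The quantity that governs $N_\varepsilon$ is

$$J:=J_{1/2}(\nu_0,\nu)=\tfrac12D-C\big(\tfrac{\nu_0+\nu}2\big).$$

Sending a randomly chosen half of the particles to the target costs $D/2$. The gap $J$ is the amount saved by producing the same terminal mixture optimally.

## 3 The optimal number of trust region steps

Let $\log^*x$ be the number of times the logarithm must be applied to bring $x$ to at most $1$. All results of this section are proved in Appendix A.

**Proposition 1 (Optimal number of steps).** *For every $\varepsilon>0$,*

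$$\frac67\sqrt{\frac J\varepsilon}\ \le\ N_\varepsilon\ \le\ 28\sqrt{\frac J\varepsilon}+\log^*\frac D\varepsilon+18 .$$

Section 4 shows that neither log-concavity nor the iterated logarithm can be dropped.

### 3.1 A chain inequality

The square root of the KL divergence has no triangle inequality. The next result replaces it on $\mathcal M$. Set $\omega(s)=s\,(2+\log(1/s))$.

**Proposition 2 (Chain inequality).** *Let $\mathbb Q_0,\dots,\mathbb Q_n\in\mathcal M$ and $\delta_i=\min\{\mathrm{KL}(\mathbb Q_i|\mathbb Q_{i-1}),\mathrm{KL}(\mathbb Q_{i-1}|\mathbb Q_i)\}$. For every $s\in(0,1)$,*

$$\inf_{\mathbb P\in\mathcal M}\big\{s\,\mathrm{KL}(\mathbb Q_0|\mathbb P)+(1-s)\,\mathrm{KL}(\mathbb Q_n|\mathbb P)\big\}\le\omega(s)\Big(\sum_{i=1}^n\sqrt{\delta_i}\Big)^2 .$$

Since $\omega(1/2)<(7/6)^2$, identity (3) gives $\sum_i\sqrt{\delta_i}\ge\frac67\sqrt J$ for every chain from $\mathbb P^{\rm ref}$ to $\mathbb P^*$. This proves the lower bound in Proposition 1, and it covers varying radii and either direction of the constraint. It also covers approximate solutions: reaching $\mathrm{KL}(\mathbb P^*|\mathbb P_N)\le\Delta$ takes at least $(\frac67\sqrt J-\sqrt\Delta)/\sqrt\varepsilon$ steps.

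**Corollary 3 (Geometry of the Jensen gap).** *For positive densities of finite cost,*

$$J_s(\rho_0,\rho_1)\le4\min\{\omega(s),\omega(1-s)\}\,J_{1/2}(\rho_0,\rho_1), \tag{4}$$

$$\sqrt{J_{1/2}(\rho_0,\rho_n)}\le\frac73\sum_{i=1}^n\sqrt{J_{1/2}(\rho_{i-1},\rho_i)}. \tag{5}$$

*For arbitrary laws with finite second moments, (5) also holds with $J_{1/2}$ replaced by*

$$J^W(\rho,\rho')=\tfrac12W_2^2(\mu,\rho)+\tfrac12W_2^2(\mu,\rho')-W_2^2\big(\mu,\tfrac{\rho+\rho'}2\big).$$

When $\mu$ has a density, minimizing the sum in (5) over all chains shows that both square roots are within a factor $7/3$ of a metric.

### 3.2 A scheme that attains the bound

The upper bound in Proposition 1 is achieved by the *mixture scheme*

$$\mathbb P_{i+1}=\operatorname*{arg\,min}_{\mathbb P\in\mathcal M}\big\{\gamma_i\,\mathrm{KL}(\mathbb P^*|\mathbb P)+(1-\gamma_i)\,\mathrm{KL}(\mathbb P_i|\mathbb P)\big\}, \tag{6}$$

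where $\gamma_i\in(0,1]$ is again as large as (1) allows. By (3), the new iterate is the bridge whose terminal density is the current one multiplied by $1-\gamma_i+\gamma_iw_i$. The scheme therefore needs only the weights $w_i$ that TR-IPF uses, although each of its steps is itself a bridge problem.

### 3.3 Dependence on dimension and noise

Let $c_\mu$ be the Poincaré constant of $\mu$, which equals $1$ for a standard Gaussian and $0$ for a point mass.

**Proposition 4 (Fourth-root law).** *We always have $J\le\log2+\sqrt{c_\mu D/(2a)}$.*

*Now fix $a$ and $\varepsilon$, and let $\mu=\mathcal N(0,I_d)$ and $\nu=\bar\nu^{\otimes d}$. Here $\bar\nu\ne\mathcal N(0,1+a)$ is a positive density on $\mathbb R$ of finite cost. Let $\mathbb P^{\bar g}$ be its one-dimensional bridge and $v=\operatorname{Var}_{\mathcal N(0,1)}(U_{\bar g})$.*

*(a) We have $0<v<\infty$ and $J/\sqrt d\to\sqrt{v/(2\pi)}$. Hence $N_\varepsilon=\Theta(d^{1/4}/\sqrt\varepsilon)$ as $d\to\infty$.*

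*(b) Consider any iteration (2) that starts at $\mathbb P^{\rm ref}$ and satisfies (1). If its terminal law after $n$ steps is within KL divergence $\Delta$ of $\nu$, then*

$$n\ge\frac{\sqrt{2d}\;\mathrm{TV}(\bar\nu,\mathcal N(0,1+a))-\sqrt\Delta}{\sqrt\varepsilon}.$$

**Proposition 5 (Small noise).** *Let $\mu$ have a density, and let $\nu\ne\mu$ have finite entropy and second moment. As $a\to0$, we have $aJ\to\frac12J^W(\mu,\nu)>0$. Hence $N_\varepsilon=\Theta(1/\sqrt{a\varepsilon})$ for fixed $\varepsilon$.*

**Dimension.** On product targets, the constraint alone accounts for a factor $d^{1/4}$ in the iteration count of TR-IPF. At least another factor $d^{1/4}$ is due to the IPF direction.

**Noise.** In [1], the radius and the diffusion scale are separate hyperparameters whose interaction is discussed qualitatively. For small noise, the order of the optimal step count depends on them only through the product $a\varepsilon$.

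## 4 Examples

In all three examples, $a=1$ and the target is $\nu_0$ shifted by a vector of length $m\ge1$. The bridge then has a deterministic drift, and $D=m^2/2$.

### 4.1 An optimal chain with bounded weight variance

A KL constraint does not bound the variance of the importance weights. In the following example, the fourth-root rate is nevertheless attained with small variance.

Let $\mu=\mathcal N(0,I_d)$, $\nu=\mathcal N(1,2)^{\otimes d}$ and $\varepsilon\le1$, so that $m=\sqrt d$. After a rotation, only the first coordinate needs to be controlled. Quadratic functions $g$ give the bridges

$$X_T\mid X_0=x\ \sim\ \mathcal N(\alpha x+\theta,\alpha).$$

We move $(\alpha,\theta)$ along $(1,0)\to(m,0)\to(m,m)\to(1,m)$. By Gaussian integration, the second moment of the weight $\mathrm d\mathbb P_{i+1}/\mathrm d\mathbb P_i$ is

$$\Big(1-\frac{(\alpha'-\alpha)^2(1+2\alpha')}{\alpha^2}\Big)^{-1/2}\ \text{ for }\alpha\to\alpha',\qquad e^{(\theta'-\theta)^2/\alpha}\ \text{ for }\theta\to\theta'.$$

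Suppose that $\alpha,\alpha'\ge1$ and $|\sqrt{\alpha'}-\sqrt\alpha|\le\sqrt\varepsilon/6$. Then the fraction is at most $\varepsilon/2$, so the first expression is at most $1+\varepsilon$. At $\alpha=m$, the same bound holds for the second expression if $|\theta'-\theta|\le\sqrt{m\varepsilon/2}$.

Thus $14\,d^{1/4}/\sqrt\varepsilon+3$ steps suffice. Each has weight variance at most $\varepsilon$ and therefore satisfies (1). By Proposition 4, this order is optimal, while TR-IPF needs at least order $\sqrt{d/\varepsilon}$ steps.

### 4.2 A prior that is not log-concave

Let $\mu=\frac12(\delta_{-1}+\delta_1)$. Lemma 7(b), applied with $Z_1=1$ and $Z_0=-1$, gives $J\ge m/2-1$.

Consider the potentials $e^{g(y)}=1+e^{\theta+my}$, which run from $\mathbb P^{\rm ref}$ to $\mathbb P^*$ as $\theta$ runs from $-\infty$ to $\infty$. Conditionally on $X_0=x$, they trace the path of the mixture scheme for the prior $\delta_x$, whose Jensen gap is at most $\log2$. That scheme provides a grid of values of $\theta$ for each $x=\pm1$. By (14) below, refining a grid does not increase the divergence of any step. The union of the two grids therefore gives

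$$N_\varepsilon\le2\big(28\sqrt{(\log2)/\varepsilon}+\log^*(D/\varepsilon)+18\big).$$

The lower bound of Proposition 1 thus fails by an unbounded factor as $m\to\infty$.

### 4.3 The iterated logarithm

Let $\mu=\delta_0$ on $\mathbb R$ and $\varepsilon\le0.3$, so that $J\le\log2$. For any admissible chain, put $p_i=\mathbb P_i(X_T\ge m)$. Then $p_0\le e^{-D}$ and $p_N=1/2$. Data processing gives $p_{i+1}\log(1/p_i)\le\varepsilon+\log2<1$, and hence $1/p_i\le\exp(1/p_{i+1})$. Iterating shows that $N_\varepsilon\ge\log^*D$.

## 5 Conclusion and limitations

For log-concave priors, the Jensen gap of the control cost determines the number of trust region steps that a Schrödinger bridge requires. For product targets, TR-IPF exceeds this number by a polynomial factor in the dimension.

Our results count steps and say nothing about the work within a step. A step of (6) is a full bridge problem, and the first steps may place mass in regions that the current process rarely visits. We have not shown that the rate $d^{1/4}$ is attainable with bounded weight variance beyond Section 4.1. The lower bound concerns the class $\mathcal M$, which learned controls may leave. The constants have not been optimized.

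## A Proofs and auxiliary results

### A.1 Notation and cited results

We write $\langle f,\rho\rangle=\int f\,\mathrm d\rho$ and use the following known facts.

- **Structure of bridges** [19, 20]. If $\rho$ is a positive density of finite cost, the minimizer $\Pi^\rho$ exists, is unique, and equals $\mathbb P^g$ for a real-valued measurable $g$.
- **Prékopa** [21]. If $G(x,t)\ge0$ is jointly log-concave, then $\int G(x,t)\,\mathrm dx$ is log-concave in $t$.
- **Poincaré** [22]. For a log-concave density $\mu$, there is $c_\mu<\infty$ with $\operatorname{Var}_\mu f\le c_\mu\langle|\nabla f|^2,\mu\rangle$ for all $f$ that are locally Lipschitz in the interior of the support.
- **Talagrand** [23]. We have $W_2^2(\rho,\mathcal N(0,I))\le2\,\mathrm{KL}(\rho|\mathcal N(0,I))$.
- **Brenier** [24]. Between laws with finite second moments, an optimal quadratic transport plan from a density is induced by a map.

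The function $U_g(x)+|x|^2/(2a)$ is a log-Laplace transform. It is convex and bounded below by an affine function, so the negative part of $U_g$ is always $\mu$-integrable. The update (2) adds $\log\mathbb E_{\mathbb P_i}[w_i^{\gamma_i}\mid X_0]$ to $U_g$. Its positive part is integrable because $\mathbb E_{\mathbb P_i}[w_i^{\gamma_i}]\le1$. Hence (2) preserves $\mathcal M$.

### A.2 Auxiliary results

**Lemma 6 (Basic identities).** *Let $\rho$ be a positive density of finite cost and $\Pi^\rho=\mathbb P^{g_\rho}$. Then $\operatorname{Var}_\mu U_{g_\rho}\le2c_\mu C(\rho)/a$, and in particular $\Pi^\rho\in\mathcal M$. For every $\mathbb P^g\in\mathcal M$, we have $\langle g,\rho\rangle\in[-\infty,\infty)$ and*

$$\mathrm{KL}(\Pi^\rho|\mathbb P^g)=C(\rho)-\langle g,\rho\rangle+\langle U_g,\mu\rangle. \tag{7}$$

*Consequently (3) holds, and every element of $\mathcal M$ with finite cost is the bridge to its terminal law.*

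*Proof.* The first claim is trivial for a point mass. Otherwise $U_{g_\rho}$ is finite and smooth in the interior of the support of $\mu$, with

$$a\nabla U_{g_\rho}(x)=\mathbb E_{\Pi^\rho}[X_T-x\mid X_0=x].$$

A law with mean $x+z$ has divergence at least $|z|^2/(2a)$ from $\mathcal N(x,aI)$. Hence $\langle|\nabla U_{g_\rho}|^2,\mu\rangle\le2C(\rho)/a$, and the Poincaré inequality applies.

Next, write

$$\log\frac{\mathrm d\Pi^\rho}{\mathrm d\mathbb P^g}=\log\frac{\mathrm d\Pi^\rho}{\mathrm d\mathbb P^{\rm ref}}-g(X_T)+U_g(X_0).$$

Under $\Pi^\rho$, the left side has an integrable negative part, and the first and third terms on the right are integrable. This proves (7).

The last two terms in (7) are affine in $\rho$, and $C(\rho_s)<\infty$ by convexity, which gives (3). Finally, let $\mathbb P^g$ have finite cost and terminal law $\rho$. Then (7) reads $\mathrm{KL}(\Pi^\rho|\mathbb P^g)=C(\rho)-\mathrm{KL}(\mathbb P^g|\mathbb P^{\rm ref})\le0$. ∎

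**Lemma 7 (Bounds on the Jensen gap).** *Let $\mathbb P^*=\mathbb P^g$ and $b(x)=\mathbb E_{\mathbb P^*}[X_T-x\mid X_0=x]/a$.*

*(a) For every $c\in\mathbb R$, we have $J\le\log2+\frac12\langle|U_g-c|,\mu\rangle$.*

*(b) Let $Z\sim\mu$, and let $Z_0,Z_1$ be random vectors whose laws average to $\mu$. Then*

$$J\ge\frac12\mathbb E[(Z_1-Z)\cdot b(Z)]-\frac1{4a}\sum_{l=0,1}\mathbb E|Z_l-Z|^2 .$$

*Part (b) holds for every prior with finite second moment.*

*Proof.* (a) Take $f=\log(1+e^{g-c})$, so that $U_f=\log(1+e^{U_g-c})$. Since $f\ge0$ and $f\ge g-c$,

$$\mathrm{KL}(\mathbb P^{\rm ref}|\mathbb P^f)+\mathrm{KL}(\mathbb P^*|\mathbb P^f)\le\langle2U_f-(U_g-c),\mu\rangle\le2\log2+\langle|U_g-c|,\mu\rangle.$$

Now apply (3).

(b) Let $p_0(\cdot|z)$ and $p_1(\cdot|z)$ be the laws of $X_T$ given $X_0=z$ under $\mathbb P^{\rm ref}$ and $\mathbb P^*$. Toss an independent fair coin $l$, set $X_0=Z_l$, and draw $X_T\sim p_l(\cdot|Z)$. Connect the two points by the reference process conditioned on its endpoints.

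The resulting path measure has marginals $\mu$ and $(\nu_0+\nu)/2$. By convexity, its cost is at most $\frac12\sum_l\mathbb E\,\mathrm{KL}(p_l(\cdot|Z)\,|\,k(Z_l,\cdot))$. The claim follows on inserting

$$\log\frac{k(z,y)}{k(z',y)}=\frac{|z'-z|^2}{2a}-\frac{(z'-z)\cdot(y-z)}a. \qquad ∎$$

### A.3 Proof of Proposition 2

We assign to each bounded tilt of $\mathbb Q_0$ a function in $L^2(0,\infty)$. A step of divergence $\delta$ moves this function by at most $\sqrt\delta$, and its norm controls the infimum in the proposition.

Write $\mathbb Q=\mathbb Q_0=\mathbb P^g$, with terminal density $q$. Whenever $\mathbb Q^h:=\mathbb P^{g+h}$ lies in $\mathcal M$, put

$$V_h=U_{g+h}-U_g=\log\mathbb E_{\mathbb Q}[e^{h(X_T)}\mid X_0=\cdot\,],\qquad\Phi(h)=\langle V_h,\mu\rangle .$$

Then $\mathrm d\mathbb Q^h/\mathrm d\mathbb Q=e^{h(X_T)-V_h(X_0)}$. Let $q_h$ be the terminal density of $\mathbb Q^h$. In Parts 1 to 5, all tilts are bounded. For such tilts,

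$$\Phi(f')-\Phi(f)-\langle f'-f,q_f\rangle=\mathrm{KL}(\mathbb Q^f|\mathbb Q^{f'})\ge0. \tag{8}$$

In particular, $K(h):=\Phi(h)-\langle h,q\rangle=\mathrm{KL}(\mathbb Q|\mathbb Q^h)$.

**Part 1: The IPF map is convex.** We have $q_h=q\,e^{h-\mathcal Sh}$, where

$$\mathcal Sh(y)=-\log\frac{\int k(x,y)e^{-U_{g+h}(x)}\mu(\mathrm dx)}{\int k(x,y)e^{-U_g(x)}\mu(\mathrm dx)} .$$

We discard the null set of $y$ on which the denominator is infinite. The map $\mathcal S$ is monotone, fixes constant functions, and is continuous under bounded pointwise convergence.

For $h=(1-t)h'+th''$, the integrand in the numerator equals

$$e^{x\cdot y/a-|y|^2/(2a)}\Big/\int e^{x\cdot z/a-|z|^2/(2a)+g(z)+(1-t)h'(z)+th''(z)}\,\mathrm dz .$$

By Hölder's inequality, this is jointly log-concave in $(x,t)$. Since $\mu$ is log-concave, Prékopa's theorem shows that $h\mapsto\mathcal Sh(y)$ is convex for every $y$. For a point mass, no integration is needed.

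**Part 2: Envelopes.** For $c>0$, iterate $f\mapsto\max\{h,\mathcal Sf-c\}$, starting from $f=h$. The iterates increase and stay below $\sup h$. Their limit $h_c$, which we call the envelope of $h$ at level $c$, satisfies $h_c=\max\{h,\mathcal Sh_c-c\}$. Therefore

$$h_c\ge h,\qquad q_{h_c}\ge e^{-c}q,\qquad q_{h_c}=e^{-c}q\ \text{ on }\{h_c>h\}. \tag{9}$$

Since $\mathcal S$ is monotone and convex, induction shows that every iterate is pointwise jointly convex in $(h,c)$ and nonincreasing in $c$. The same then holds for

$$\kappa_h(c):=\langle h_c-h,q\rangle .$$

This function is bounded and nonnegative, and it vanishes for $c\ge\sup h-\inf h$.

For $s\in[0,1]$, define

$$M(s)=\inf\{\Phi(f)-s\langle f,q\rangle:h\le f\le\sup h\}.$$

The function $M$ is concave and Lipschitz. Monotonicity of $\Phi$ gives $M(0)=\Phi(h)$. Moreover $M(1)=0$, because $K$ is nonnegative and vanishes on constants.

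For $s=e^{-c}$, the infimum is attained at $h_c$. Indeed, for $f\ge h$, (8) and (9) give

$$\Phi(f)-\Phi(h_c)-s\langle f-h_c,q\rangle\ge\langle f-h_c,q_{h_c}-sq\rangle\ge0 .$$

Hence $M'(e^{-c})=-\langle h_c,q\rangle$ for almost every $c$. Integrating from $s=e^{-c}$ to $1$, and then letting $c\to\infty$, we obtain

$$M(s)=(1-s)\langle h,q\rangle+\int_0^ce^{-t}\kappa_h(t)\,\mathrm dt,\qquad K(h)=\int_0^\infty e^{-t}\kappa_h(t)\,\mathrm dt. \tag{10}$$

**Part 3: A one-dimensional profile.** For $z>0$, let $r_h(z)$ be the length of the interval $\{c>0:-\kappa_h'(c)>z\}$, where $\kappa_h'$ is the right derivative. The function $r_h$ is bounded and nonincreasing, and Fubini's theorem gives

$$\kappa_h(c)=\int_0^\infty(r_h(z)-c)_+\,\mathrm dz .$$

In particular, $r_h$ is integrable. Put $F(r)=r-1+e^{-r}$. Since $\int_c^\infty e^{-t}(r-t)_+\,\mathrm dt=e^{-c}F((r-c)_+)$, we get

$$K(h)=\int_0^\infty F(r_h)\,\mathrm dz,\qquad\int_c^\infty e^{-t}\kappa_h(t)\,\mathrm dt=e^{-c}\int_0^\infty F((r_h-c)_+)\,\mathrm dz. \tag{11}$$

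Define $\Psi_h=1-e^{-r_h/2}\in L^2(0,\infty)$, and note that $\Psi_0=0$.

**Part 4: A small step moves the profile little.** Every bounded, integrable, nonincreasing $r\ge0$ satisfies

$$\int_0^zr=\inf_{c>0}\Big\{\int_0^\infty(r-c)_++cz\Big\},\qquad\int_0^\infty(r-c)_+=\sup_{z>0}\Big\{\int_0^zr-cz\Big\}.$$

By the first formula and the joint convexity of $\kappa$, the map $h\mapsto\int_0^zr_h$ is convex for every $z$. For $\bar h=(h+h')/2$, the second formula then gives

$$\kappa_{\bar h}(c)\le\int_0^\infty\Big(\frac{r_h+r_{h'}}2-c\Big)_+\mathrm dz .$$

Integrating against $e^{-c}\,\mathrm dc$ yields $K(\bar h)\le\int F(\frac{r_h+r_{h'}}2)\,\mathrm dz$. We also have the identity

$$F(r)+F(r')-2F\big(\tfrac{r+r'}2\big)=(e^{-r/2}-e^{-r'/2})^2 .$$

Since $K$ and $\Phi$ differ by a linear term, (11) now gives

$$\|\Psi_h-\Psi_{h'}\|_{L^2}^2\le B(h,h'):=\Phi(h)+\Phi(h')-2\Phi(\bar h). \tag{12}$$

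On the other hand, Jensen's inequality gives

$$B(h,h')=-2\,\mathbb E_{X_0\sim\mu}\log\mathbb E_{\mathbb Q^h}\Big[\sqrt{\mathrm d\mathbb Q^{h'}/\mathrm d\mathbb Q^h}\ \Big|\ X_0\Big]\le\mathrm{KL}(\mathbb Q^h|\mathbb Q^{h'}).$$

By symmetry, $B$ is also bounded by the reverse divergence. These two upper bounds hold for all $\mathbb Q^h,\mathbb Q^{h'}\in\mathcal M$, whether or not the tilts are bounded.

**Part 5: The profile controls the infimum.** We first claim that, for $r,c\ge0$,

$$F(r)-F((r-c)_+)\le(2+c)(1-e^{-r/2})^2 .$$

Put $u=e^{-r/2}$. If $r\ge c$, the left side is $c-(e^c-1)u^2$. The minimum over $u\in\mathbb R$ of $(2+c)(1-u)^2+(e^c-1)u^2$ is

$$\frac{(2+c)(e^c-1)}{1+c+e^c},$$

which is at least $c$ because $e^c\ge1+c+c^2/2$. If $r<c$, apply the first case with $c$ replaced by $r$.

Now let $s=e^{-c}$. By (10), (11) and the claim,

$$\begin{aligned}sK(h_c)+(1-s)\big(\Phi(h_c)-\Phi(h)\big)&=M(s)-(1-s)\Phi(h)\\&=s\int_0^\infty\big[F(r_h)-F((r_h-c)_+)\big]\mathrm dz\\&\le\omega(s)\|\Psi_h\|_{L^2}^2 .\end{aligned}\tag{13}$$

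**Part 6: Unbounded tilts.** Write $\mathbb Q_i=\mathbb Q^{h^i}$ with $h^0=0$. For any $h$, let $\tilde h=\min\{\max\{h,-L\},L'\}$. All limits below are taken first as $L'\to\infty$ and then as $L\to\infty$.

We have $\Phi(\tilde h^i)\to\Phi(h^i)$ and $B(\tilde h^{i-1},\tilde h^i)\to B(h^{i-1},h^i)$ by monotone convergence. In the first limit, the relevant functions $V$ increase and are bounded below. In the second, they decrease and are bounded above by the integrable function $\log(1+e^{V_{h^{i-1}}}+e^{V_{h^i}})$. Part 4 and the triangle inequality in $L^2$ therefore give

$$\limsup\|\Psi_{\tilde h^n}\|_{L^2}\le\sum_{i=1}^n\sqrt{\delta_i}.$$

Let $h=h^n$, let $f$ be the envelope of $\tilde h$ at level $c=\log(1/s)$, and set $\hat f=\max\{f,h\}$. Since $f\ge\tilde h$, we have $V_f\ge V_{\tilde h}$ and

$$e^{\hat f}-e^f\le e^{\max\{h,-L\}}-e^{\tilde h}.$$

It follows that $V_{\hat f}-V_f\le V_{\max\{h,-L\}}-V_{\tilde h}$. Hence $\mathbb Q^{\hat f}\in\mathcal M$ and $\Phi(\hat f)\le\Phi(f)+\eta$, where

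$$\eta:=\Phi(\max\{h,-L\})-\Phi(\tilde h)\to0.$$

Using $\hat f\ge f$ and $\hat f\ge h$, respectively, we get

$$\mathrm{KL}(\mathbb Q_0|\mathbb Q^{\hat f})\le K(f)+\eta,\qquad\mathrm{KL}(\mathbb Q_n|\mathbb Q^{\hat f})\le\Phi(f)-\Phi(h)+\eta .$$

By (13) applied to $\tilde h$, the infimum in the proposition is at most

$$\omega(s)\|\Psi_{\tilde h}\|_{L^2}^2+\eta+(1-s)\big(\Phi(\tilde h)-\Phi(h)\big).$$

Passing to the limit completes the proof. ∎

### A.4 Proof of Corollary 3

**Part 1: Positive noise.** By (3), the divergences of $\Pi^\rho$ and $\Pi^{\rho'}$ from $\Pi^{(\rho+\rho')/2}$ add up to $2J_{1/2}(\rho,\rho')$. The two-step chain through this midpoint thus satisfies

$$\sqrt{\delta_1}+\sqrt{\delta_2}\le2\sqrt{J_{1/2}(\rho,\rho')}.$$

Applying Proposition 2 to this chain in both directions and using (3) gives (4). Concatenating $n$ such chains and taking $s=1/2$ gives (5).

**Part 2: Vanishing noise.** For $\rho$ with finite entropy and second moment,

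$$aC(\rho)=O_a(\rho)+a\int\rho\log\rho+\frac{ad}2\log(2\pi a).$$

Here $O_a(\rho)$ is the infimum of $\frac12\mathbb E|X-Y|^2+aI(X;Y)$ over couplings of $\mu$ and $\rho$, and $I$ denotes mutual information.

Given $\delta>0$, choose a partition of $\mathbb R^d$ into $n_\delta<\infty$ cells such that resampling $X\sim\mu$ within its cell moves it by at most $\delta$ in $L^2$. Applying this resampling to an optimal quadratic coupling makes the mutual information at most $\log n_\delta$. Therefore

$$\tfrac12W_2^2(\mu,\rho)\le O_a(\rho)\le\tfrac12\big(W_2(\mu,\rho)+\delta\big)^2+a\log n_\delta .$$

The midpoint Jensen gap of $\int\rho\log\rho$ lies in $[0,\log2]$. Consequently $aJ_{1/2}-\frac12J^W\to0$ as $a\to0$, uniformly over such densities with bounded second moments.

Inequality (5) thus passes to $J^W$ for positive densities of finite entropy. It extends to all laws with finite second moments by Gaussian smoothing and continuity in $W_2$.

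Finally, suppose that $\mu$ has a density and $J^W(\rho,\rho')=0$. The average of the two optimal plans is then optimal, so by Brenier's theorem it is induced by a map. This forces $\rho=\rho'$. The corresponding statement for $J_{1/2}$ follows from (3). ∎

### A.5 Proof of the upper bound in Proposition 1

Assume $D>0$. Let $\Pi_s$ be the bridge to $(1-s)\nu_0+s\nu$, and put $j(s)=J_s(\nu_0,\nu)$. The function $j$ is concave and nonnegative and vanishes at $0$ and $1$. By (4), it is continuous on $[0,1]$.

By (7), the function $t\mapsto\mathrm{KL}(\Pi_t|\Pi_s)+j(t)$ is finite and affine for each $s\in[0,1)$. Hence

$$\mathrm{KL}(\Pi_t|\Pi_s)=j(s)+j'(s)(t-s)-j(t)=\int_s^t\big(j'(s)-j'(u)\big)\,\mathrm du, \tag{14}$$

where $j'(s)$ is a supergradient and $j'(0)=D$. For $s\in(0,1)$, concavity gives $-j(s)/(1-s)\le j'(s)\le j(s)/s$.

The scheme (6) produces $\mathbb P_i=\Pi_{s_i}$, where $s_0=0$ and $s_{i+1}$ is the largest $t\le1$ with $\mathrm{KL}(\Pi_t|\Pi_{s_i})\le\varepsilon$. Every step that ends before $1$ has divergence exactly $\varepsilon$. Put $A=\max\{4J/\varepsilon,16\}$, so that $(2+2\log A)/A\le1/2$.

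**Part 1: The first steps.** Since $\mathrm{KL}(\Pi_t|\Pi_0)\le tD$, we have $s_1\ge\min\{1,\varepsilon/D\}$. If $s_i>0$ and $s_{i+1}<1$, then (14) and (4) give

$$\varepsilon\le s_{i+1}\frac{j(s_i)}{s_i}\le\varepsilon A\,s_{i+1}\Big(2+\log\frac1{s_i}\Big).$$

Set $y_i=1/(A^2s_i)$. As long as $y_i>1$, we obtain

$$y_{i+1}\le\tfrac12+\tfrac1{16}\log y_i\le\max\{1,\log y_i\}.$$

Since $y_1\le\max\{1,D/\varepsilon\}$, at most $1+\log^*(D/\varepsilon)$ steps start below $A^{-2}$.

**Part 2: The last steps.** If $1-A^{-2}\le s<1$, then

$$\mathrm{KL}(\Pi_1|\Pi_s)\le j(s)/s\le2\varepsilon A\,\omega(A^{-2})\le\varepsilon.$$

Thus at most two steps end above $1-A^{-2}$.

**Part 3: The remaining steps.** These steps lie in $[A^{-2},1-A^{-2}]$. At most $4\log_2A-1$ of them contain a point $2^{-l}$ or $1-2^{-l}$, with $l\ge1$, in their interior. Each of the others lies in a block $[\alpha,\beta]=[2^{-l-1},2^{-l}]$ or in its reflection about $1/2$.

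By (14), a step from $s$ to $t$ satisfies $\varepsilon\le(t-s)(j'(s)-j'(t))$. If $n_l$ steps lie in $[\alpha,\beta]$, the Cauchy-Schwarz inequality and (4) give

$$\begin{aligned}n_l^2\,\varepsilon&\le(\beta-\alpha)\big(j'(\alpha)-j'(\beta)\big)\\&\le\alpha\Big(\frac{j(\alpha)}\alpha+\frac{j(\beta)}{1-\beta}\Big)\le2^{1-l}\big(4+(l+2)\log2\big)J .\end{aligned}$$

The same bound holds for the reflected block. Since $\sum_{l\ge1}\sqrt{2^{1-l}(4+(l+2)\log2)}<10$, all blocks together contain at most $20\sqrt{J/\varepsilon}$ steps.

Finally, $4\log_2A\le4\sqrt A\le16+8\sqrt{J/\varepsilon}$. Adding the counts gives $28\sqrt{J/\varepsilon}+\log^*(D/\varepsilon)+18$. ∎

### A.6 Proofs of Propositions 4 and 5

*Proof of Proposition 4.* The general bound follows from Lemma 7(a) with $c=\langle U_g,\mu\rangle$ and the variance bound in Lemma 6.

**Part 1: The limit in (a).** By Lemma 6, $\mathbb P^*$ is the $d$-fold product of $\mathbb P^{\bar g}$. Write $U=U_{\bar g}$. Both $U$ and $U'$ are square integrable under $\mathcal N(0,1)$, by the proof of that lemma. If $U$ were constant, uniqueness of Laplace transforms would make $\bar g$ constant, which is excluded. Thus $0<v<\infty$.

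For a square integrable $\phi$, put $\phi_d(x)=\sum_i\phi(x_i)$. The central limit theorem and uniform integrability give

$$d^{-1/2}\min_c\langle|\phi_d-c|,\mu\rangle\to\sqrt{2\operatorname{Var}(\phi)/\pi}. \tag{15}$$

With $\phi=U$, Lemma 7(a) yields $\limsup J/\sqrt d\le\sqrt{v/(2\pi)}$.

For the converse, take $\phi\in C_c^\infty(\mathbb R)$. Split $\mathbb R^d$ into two sets of $\mu$-measure $1/2$, on which $\phi_d$ is respectively at least and at most its median. Let $Z_1$ and $Z_0$ have the corresponding conditional laws, and let $Z\sim\mu$. Then

$$\mathbb E\phi_d(Z_1)-\mathbb E\phi_d(Z)=\min_c\langle|\phi_d-c|,\mu\rangle.$$

By Talagrand's inequality, we can couple these vectors so that $\mathbb E|Z_l-Z|^2\le2\log2$ for $l=0,1$.

Apply Lemma 7(b), in which $b=\nabla U_d$. We replace $\nabla U_d$ by $\nabla\phi_d$ using the Cauchy-Schwarz inequality, and then apply Taylor's formula to $\phi_d$. This gives

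$$2J\ge\min_c\langle|\phi_d-c|,\mu\rangle-\sqrt{2d\log2}\,\|U'-\phi'\|_{L^2(\mathcal N(0,1))}-\Big(\|\phi''\|_\infty+\frac2a\Big)\log2 .$$

Divide by $\sqrt d$, use (15), and let $\phi\to U$ in the Gaussian Sobolev space $H^1$. This proves the limit. Since $D$ is linear in $d$, Proposition 1 gives the order of $N_\varepsilon$.

**Part 2: The bound in (b).** By induction, the weights and the normalization in (2) factorize, so every iterate is a $d$-fold product of a single path measure. By (1), each step has divergence at most $\varepsilon/d$ per coordinate. Pinsker's inequality and the triangle inequality give

$$\mathrm{TV}(\bar\nu,\mathcal N(0,1+a))\le n\sqrt{\frac\varepsilon{2d}}+\sqrt{\frac\Delta{2d}}. \qquad ∎$$

*Proof of Proposition 5.* As $a\to0$, we have $\nu_0\to\mu$ in $W_2$. Part 2 of Appendix A.4 therefore gives $aJ\to\frac12J^W(\mu,\nu)>0$ and $D=O(1/a)$. The claim follows from Proposition 1. ∎
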